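# Minimax Estimation of Large Covariance Matrices That Are Simultaneously Sparse and Low-Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the estimation of a $d\times d$ covariance matrix that is the sum of a diagonal matrix and a positive semi-definite matrix with rank $r$ and $s$ nonzero entries in unknown positions. Groups of highly correlated variables produce this structure. Zou and Zhao obtained the oracle squared Frobenius error $s/n$ from $n$ samples under a minimum signal strength condition. We remove that condition and prove the rate $[d+s\log(1+r/\sqrt s)]/n$, which is at most $(d+r\sqrt s)/n$. The estimator adapts to $r$ and $s$ and tolerates approximate structure. With a matching lower bound, this determines the Gaussian minimax risk up to absolute constants for all $n,d,r,s$. The optimal estimator uses exhaustive search. Under the assumptions of Zou and Zhao, we also give a polynomial-time estimator that retains their rate for every support and is polynomially more accurate for large groups of small rank.**

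***Index Terms*—Covariance matrix estimation, joint sparse and low-rank, minimax rate, oracle inequality, metric entropy.**

## I. Introduction

A covariance matrix whose dimension is large relative to the sample size can be estimated accurately only if it has structure. When it has $s$ nonzero entries, thresholding gives squared Frobenius error of order $s\log d/n$, and in general the logarithm is necessary [1], [2]. When every nonzero entry is at least of order $\sqrt{\log d/n}$, nonconvex penalization reaches the oracle rate $s/n$ [3].

Groups of highly correlated variables make the matrix approximately low-rank as well as sparse. Richard, Savalle, and Vayatis [4] combined the trace and $\ell_1$ penalties and proved a bound that interpolates between those for each structure alone. Zhou et al. [5] obtained the order $s\log d/n$, which becomes $s\log r/n$ when the rank satisfies $\log r\asymp\log d$. Zou and Zhao [6] replaced the $\ell_1$ penalty by a nonconvex one and obtained $s/n$ under the signal condition above. Their rate does not depend on the rank.

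Rates that use both structures are known when the support lies in a $p\times p$ submatrix. The relevant complexity is then $rp+p\log(ed/p)$ [7], [8]. However, $s$ nonzero entries can occupy $p=\sqrt{rs}$ rows, so this reduction gives only $r^{3/2}\sqrt s$. Methods that select a block diagonal pattern [9], [10] pay for every entry inside the blocks.

In this paper, we determine the minimax rate for arbitrary supports. When $r\le\sqrt s$, the effective number of parameters is $d+r\sqrt s$, and no signal condition is needed. When $r\gg\sqrt s$, the oracle rate is unattainable without a further condition.

The main step is a covering bound for matrices with sparse row and column bases. Golovnev, Regev, and Weinstein [11] used such bases to count matrices over finite fields, and Alon et al. [12] used them to count zero patterns. A metric bound is harder because the bases can be arbitrarily ill-conditioned, and general covering bounds for algebraic sets [13] carry additional logarithms. We apply the entrywise-power rank argument of Alon [14] to determinants formed from the graphs of the matrices. The resulting bound does not involve conditioning.

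## II. Problem Formulation

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent copies of a centered vector $\mathbf x\in\mathbb R^d$ with covariance $\Sigma^*$, where $n,d\ge2$. Let $S_1$ and $S_2$ be the averages of $\mathbf x_i\mathbf x_i^\top$ over the first $\lfloor n/2\rfloor$ observations and over the rest. We write $\|\cdot\|$ for the operator norm. For a given $\kappa>0$, the spectral constraint is
$$\mathcal E=\{\Sigma\mid 0\preceq\Sigma\preceq\kappa I\}.$$

Throughout, $r,s,k$ are integers with $1\le r\le d$, $r\le s\le d^2$, and $1\le k\le d$, unless stated otherwise. Let $\mathcal L(r,s,k)$ be the set of positive semi-definite $d\times d$ matrices with rank at most $r$, at most $s$ nonzero entries, and at most $k$ nonzero entries per row. Taking $k=d$ removes the last restriction.

Let $\mathcal D_d$ be the nonnegative diagonal matrices and $\mathcal D_1$ the nonnegative multiples of $I$. For $q\in\{1,d\}$, define
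$$\mathcal F_q(r,s,k)=\big(\mathcal L(r,s,k)+\mathcal D_q\big)\cap\mathcal E.$$
Their complexity is measured by
$$\Psi(r,s)=s\log\Big(1+\frac r{\sqrt s}\Big)+\sqrt{rs}\,\log\frac{ed}{\sqrt s},\qquad \Phi(r,s,k)=\min\Big\{\Psi(r,s),\ rk\log\frac{ed}k\Big\}.$$
Since $\log(2e\sqrt r)\le3\log(1+\sqrt r)\le3\sqrt{s/r}\,\log(1+r/\sqrt s)$, we have
$$\Psi(r,s)\le4s\log\Big(1+\frac r{\sqrt s}\Big)+\sqrt{rs}\,\log_+\frac d{2\sqrt{rs}}\le4s\log\Big(1+\frac r{\sqrt s}\Big)+d.\tag{1}$$

## III. Estimation Algorithms

For a constant $C_0\ge1$ specified in Section IV, set
$$\lambda=C_0\kappa\sqrt{\frac{\log d}n},\qquad\widehat{\mathcal S}=\{(i,j)\mid i=j\ \text{ or }\ |(S_1)_{ij}|\ge\lambda\}.$$

### A. Penalized Least Squares

We use the following models $\mathcal F_m$ and weights $H_m$:

- every $\mathcal F_q(r,s,k)$, with weight $q+\Phi(r,s,k)$;
- the two sets $\mathcal D_q\cap\mathcal E$, with weight $q$;
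- the matrices in $\mathcal E$ supported on $\widehat{\mathcal S}$, with weight $|\widehat{\mathcal S}|$.

Each model is discretized at its own statistical resolution, following the approach of Le Cam and Birgé [15].

**Algorithm 1.**

1. For each $m$, set $\epsilon_m=\kappa\sqrt{H_m/n}$ and fix a maximal $\epsilon_m$-separated subset $\mathcal N_m$ of $\mathcal F_m$ in Frobenius norm, without using $S_2$.
2. Output $\widehat\Sigma$, where $(\widehat m,\widehat\Sigma)$ minimizes $\|\Sigma-S_2\|_F^2+C_0\epsilon_m^2$ over all $m$ and $\Sigma\in\mathcal N_m$.

This search takes exponential time in general.

### B. Thresholding With Refitted Eigenvalues

The second estimator combines thresholding with the split-sample eigenvalue estimates of [16], [17]. It runs in polynomial time.

**Algorithm 2.**

1. Form $Y$ by setting the entries of $S_1$ outside $\widehat{\mathcal S}$ to zero.
2. Diagonalize $Y$ separately on each connected component of $\widehat{\mathcal S}$, obtaining an orthonormal basis $u_1,\dots,u_d$.
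3. Output $\widetilde\Sigma=\sum_i\min\{u_i^\top S_2u_i,\kappa\}\,u_iu_i^\top$.

Both outputs belong to $\mathcal E$.

## IV. Main Theory

We state the assumptions and then the rates. All proofs are in the Appendix.

### A. Assumptions

Let $\mathcal S^*$ be the support of $\Sigma^*$ and let $s^*=|\mathcal S^*|$.

**Assumption 1.** *$\Sigma^*\in\mathcal E$, and $\|u^\top\mathbf x\|_{\psi_2}\le K\sqrt\kappa$ for every unit vector $u$.*

No lower bound on the eigenvalues is imposed.

**Assumption 2.** *$\mathbf x=B\mathbf z$ for a fixed matrix $B$, where the coordinates of $\mathbf z$ are independent and centered, with variance one and $\psi_2$-norm at most $K$.*

This covers all Gaussian vectors but is stronger than the sub-Gaussian hypothesis of [6]. Algorithm 2 does not need it.

**Assumption 3.** *The diagonal of $\Sigma^*$ is positive, and $|\Sigma^*_{ij}|\ge2\lambda$ for all $(i,j)\in\mathcal S^*$.*

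Up to its constant, this is the signal condition of [6]. Theorems 4 and 6 do not need it.

The positive constants $c,C$ depend only on $K$ and may change between occurrences. We fix $C_0$ sufficiently large in terms of $K$. Comparisons with [6] treat $\kappa$ as a constant, as that paper does.

### B. Statistical Analysis

**Theorem 4.** *Under Assumptions 1 and 2, for every $u>0$, with probability at least $1-e^{-u}$,*
$$\|\widehat\Sigma-\Sigma^*\|_F^2\le\min_m\Big\{6\inf_{\Sigma\in\mathcal F_m}\|\Sigma-\Sigma^*\|_F^2+C\kappa^2\,\frac{H_m+u}n\Big\}.$$

The first term allows $\Sigma^*$ to be only approximately sparse and low-rank. To specialize to exact structure, let $r^*$ be the least $r\ge1$ for which $\Sigma^*$ is a nonnegative diagonal matrix plus a positive semi-definite matrix of rank at most $r$. Every covariance matrix has $r^*\le d$.

**Corollary 5.** *Let Assumptions 1 and 2 hold, and let $\Sigma^*$ have positive diagonal. With probability at least $1-e^{-u}$,*
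$$\|\widehat\Sigma-\Sigma^*\|_F^2\le\frac{C\kappa^2}n\Big[d+s^*\log\Big(1+\frac{r^*}{\sqrt{s^*}}\Big)+u\Big].$$
*If Assumption 3 also holds, then with probability at least $1-e^{-u}-1/d$,*
$$\|\widehat\Sigma-\Sigma^*\|_F^2\le\frac{C\kappa^2}n\Big[\min\{s^*,\ d+r^*\sqrt{s^*}\}+u\Big].$$

Thus the rate $s^*/n$ of [6, Corollary 6] needs no signal condition when $r^*=O(\sqrt{s^*})$. It improves to $o(s^*/n)$ when $r^*=o(\sqrt{s^*})$ and $d=o(s^*)$. The next result shows that the dependence on rank and sparsity is optimal.

**Theorem 6.** *For Gaussian observations, all $n,d,r,s$, and $q\in\{1,d\}$,*
$$\inf_{\overline\Sigma}\ \sup_{\Sigma^*\in\mathcal F_q(r,s,d)}\mathbb E\|\overline\Sigma-\Sigma^*\|_F^2\ \asymp\ \kappa^2\Big[\frac qn+\min\Big\{r,\frac{\Psi(r,s)}n\Big\}\Big],$$
*where the infimum is over all estimators and the constants are absolute. Algorithm 1 attains this rate simultaneously for all $q,r,s$. The lower bound remains valid under the restriction $\Sigma^*\succeq(\kappa/3)I$.*

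Suppose that $s\ge d$ and $nr\ge\Psi(r,s)$. By (1), the minimax risk is then $O(\kappa^2s/n)$ if and only if $r=O(\sqrt s)$.

Positive semi-definiteness is essential to the gain over $s/n$. The symmetric matrices $e_1v^\top+ve_1^\top$, with $v$ having $s/2$ nonzero entries, have rank at most two but $s/2$ free parameters.

For Algorithm 2, let $G_1,G_2,\dots$ be the connected components of $\mathcal S^*$. Suppose that the block $\Sigma^*_b$ on $G_b$ has size $d_b$, has $s_b$ nonzero entries, and has eigenvalues $\mu_{bj}$. Let $E_b$ be the corresponding block of $S_1-\Sigma^*$ with the entries outside $\mathcal S^*$ set to zero. Put $w_b=\mathbb E\|E_b\|^2$. This is the error of a masked sample covariance, studied for general patterns in [18].

**Theorem 7.** *Under Assumptions 1 and 3, the event $\mathcal A=\{\widehat{\mathcal S}=\mathcal S^*\}$ has probability at least $1-1/d$, and*
$$\mathbb E\big[\|\widetilde\Sigma-\Sigma^*\|_F^2\mathbf 1_{\mathcal A}\big]\le\frac{C\kappa^2d}n+C\sum_b\min\Big\{\frac{\kappa^2s_b}n,\ \min_{\sigma\in\mathbb R}\sum_j\min\{(\mu_{bj}-\sigma)^2,w_b\}\Big\}.$$
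*If $\Sigma_b^*$ has no zero entry, then $w_b\le C\kappa^2d_b/n$.*

The right side is always at most $C\kappa^2s^*/n$. If each block has no zero entry and equals a rank-$r_b$ matrix plus a multiple of $I$, the bound is $C\kappa^2(d+\sum_br_bd_b)/n$. The rate of [6] in this case is $\sum_bd_b^2/n$.

## V. Examples

Consider $r$ groups of size $a$, so that $d=ra$. Let each block be $I+vv^\top$, where $v$ has entries $\pm a^{-1/2}$. Table I compares the guarantees. Its last row follows from Theorem 4 with $k=a$.

**TABLE I: Guarantees for $r$ groups of size $a$**

| Method | Squared error | Signal condition | Polynomial time |
|---|---|---|---|
| Thresholding [1] | $da\log d/n$ | none | yes |
| Zou and Zhao [6] | $da/n$ | $n\gtrsim a^2\log d$ | yes |
| Algorithm 2 | $d/n$ | $n\gtrsim a^2\log d$ | yes |
| Algorithm 1 | $d\log(er)/n$ | none | no |

The function $\Psi$ also recovers the three classical complexities:

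- $p\log(ed/p)$ for one sparse spike, where $r=1$ and $s=p^2$;
- $rd$ for low rank alone, where $s=d^2$;
- $s\log(ed^2/s)$ for sparsity alone, where $r=d$.

Between these cases it can be polynomially smaller than the earlier bounds. For $r\asymp s^{1/3}$ and $d\asymp s^{2/3}$, the sparse, low-rank, and submatrix bounds are all of order at least $s/n$, whereas $\Psi/n\asymp s^{5/6}/n$.

## VI. Conclusions

We have determined the minimax Frobenius risk for covariance matrices with a sparse and low-rank positive semi-definite component. The rank $r\asymp\sqrt s$ separates the range where the oracle rate can be beaten from the range where it requires further assumptions. Whether the minimax rate can be attained in polynomial time for arbitrary supports is not settled here.

## Appendix

We collect standard tools, prove the covering bounds, and then derive the results of Section IV. Write $\mathcal H(\mathcal X,\epsilon)$ for the logarithm of the least number of closed Frobenius balls of radius $\epsilon$, with arbitrary centers, that cover $\{X\in\mathcal X\mid\|X\|_F\le1\}$. Here $0<\epsilon\le1$. A vector is *$k$-sparse* if it has at most $k$ nonzero entries.

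### A. Auxiliary Lemmas

**Lemma 8.** *Let Assumption 1 hold, and let $W$ be $S_1-\Sigma^*$ or $S_2-\Sigma^*$.*

*(a) For fixed unit vectors $u,v$, $\mathbb E(u^\top Wv)^2\le C\kappa^2/n$. For a fixed index set $G$ with $|G|\le n$, $\mathbb E\|W_{G,G}\|^2\le C\kappa^2|G|/n$. If Assumption 3 holds, then $\mathbb P(\widehat{\mathcal S}\ne\mathcal S^*)\le1/d$.*

*(b) If Assumption 2 holds, there is $c_1=c_1(K)>0$ such that, for every fixed symmetric $\Delta$ with $\|\Delta\|\le\kappa$ and every $y>0$,*
$$\mathbb P\big(8\langle W,\Delta\rangle>\|\Delta\|_F^2+y\big)\le2\exp\big(-c_1n(\|\Delta\|_F^2+y)/\kappa^2\big).$$

*Proof:* (a) Bernstein's inequality [19, Theorem 2.8.1] gives
$$\mathbb P(|u^\top Wv|\ge\kappa t)\le2e^{-cn\min(t^2,t)}.$$
Integration gives the first bound. A union bound over a $1/4$-net of the unit sphere, of size at most $9^{|G|}$, followed by integration gives the second. Assumption 3 implies $\lambda\le\kappa$. For large $C_0$, a union bound over the entries then gives $\|S_1-\Sigma^*\|_{\max}<\lambda$ with probability at least $1-1/d$. On this event $\widehat{\mathcal S}=\mathcal S^*$.

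(b) Since $\|B\|^2\le\kappa$, the Hanson–Wright inequality [19, Theorem 6.2.1] gives
$$\mathbb P(\langle W,\Delta\rangle>t)\le2\exp\Big(-cn\min\Big\{\frac{t^2}{\kappa^2\|\Delta\|_F^2},\frac t{\kappa\|\Delta\|}\Big\}\Big).$$
For $t=(\|\Delta\|_F^2+y)/8$, the minimum is at least $t/(8\kappa^2)$. ∎

**Lemma 9.** *The quantity $\mathcal H(\mathcal X,\epsilon)/\log(e/\epsilon)$ is at most*

*(a) $Cj$, if $\mathcal X$ is a linear space of dimension $j$;*

*(b) $Cj\log(eN/j)$, if $\mathcal X$ consists of the $j$-sparse vectors in $\mathbb R^N$, where $1\le j\le N$;*

*(c) $Cpj$, if $\mathcal X$ consists of the $p\times p$ matrices of rank at most $j$.*

Parts (a) and (b) are the usual volume bounds. Part (c) follows from [20, Lemma 3.1] by also discretizing the norm.

**Lemma 10.** *(a) If $N\ge2$ distributions have pairwise Kullback–Leibler divergences at most $\frac12\log N$, then every test between them errs with probability at least $1/(2e+1)$ under one of them.*

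*(b) For $1\le j\le p/2$, there are at least $e^{jp/2}$ orthogonal projections of rank $j$ in $\mathbb R^p$ at mutual Frobenius distance at least $c\sqrt j$.*

*(c) The biadjacency matrix of a $k$-regular bipartite graph can be signed so that its operator norm is at most $2\sqrt k$.*

*(d) Over an alphabet of size $Q\ge2$, there are at least $Q^{t/2}$ words of length $t$ at mutual Hamming distance at least $t/16$.*

*(e) For $w\ge2$, there are at least $w^{w/4}$ permutations of $w$ points at mutual Hamming distance at least $w/4$.*

*Proof:* Part (a) is Birgé's lemma [21, Corollary 2.18], part (b) is Szarek's entropy bound for the Grassmannian (see [22]), and part (c) is proved in [23]. The others follow by greedy selection. In (d), each chosen word excludes at most $(16eQ)^{t/16}\le Q^{t/2}$ words. In (e), each chosen permutation excludes at most $\binom wjj!\le w^{w/4}$ permutations, where $j=\lfloor w/4\rfloor$, and $w!\ge w^{w/2}$. ∎

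### B. Technical Lemmas

For integers $r\ge1$ and $1\le k\le p$, let $\mathcal M(p,r,k)$ be the set of $p\times p$ matrices whose rows are $k$-sparse and whose column space lies in the span of at most $r$ vectors that are $k$-sparse. The columns themselves may be dense.

**Lemma 11.** *$\mathcal H(\mathcal M(p,r,k),\epsilon)\le Crk\log\dfrac{ep}{k\epsilon}$.*

*Proof:* **Step 1: parametrization.** Let $0\ne X\in\mathcal M(p,r,k)$. From the spanning vectors, select a basis of their span, and arrange it as $F\in\mathbb R^{p\times\rho}$ with $\rho\le r$. Choose a set $J$ of $\rho$ rows such that $F_J$ is invertible, and let $R=X_J$. Then
$$X=FF_J^{-1}R.$$
Assign to $X$ a *type*, consisting of $\rho$, $J$, and $2\rho$ sets of size $k$ that contain the supports of the columns of $F$ and the rows of $R$. There are at most $rp^r\binom pk^{2r}$ types. Since $\log(ep)\le k\log(ep/k)$, the logarithm of this number is at most $Crk\log(ep/k)$.

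**Step 2: a packing bound within one type.** Define $g(X)=X(I+X^\top X)^{-1}$, and let $0<\eta\le1$. Suppose that $X_1,\dots,X_N$ have the same type, with parameters $(F_a,R_a)$, and that
$$\|g(X_a)-g(X_b)\|_F^2>\eta r\qquad(a\ne b).$$
Put
$$Q_a=\begin{pmatrix}I\\X_a\end{pmatrix}(I+X_a^\top X_a)^{-1/2},\qquad\gamma_{ab}=\det(Q_b^\top Q_a).$$
The columns of $Q_a$ are orthonormal, so $\gamma_{aa}=1$. The off-diagonal blocks of $Q_aQ_a^\top$ are $g(X_a)$ and its transpose. Applying $x\le e^{x-1}$ to the squared singular values of $Q_b^\top Q_a$ gives, for $a\neq b$,
$$\gamma_{ab}^2\le\exp\big(\|Q_b^\top Q_a\|_F^2-p\big)=\exp\big(-\tfrac12\|Q_aQ_a^\top-Q_bQ_b^\top\|_F^2\big)\le e^{-\eta r}.\tag{2}$$

Let $f_b(F,R)=\det(F_J+RX_b^\top F)$. The identity $\det(I+UV)=\det(I+VU)$ gives
$$\gamma_{ab}=\frac{f_b(F_a,R_a)}{\det((F_a)_J)\,\det(I+X_a^\top X_a)^{1/2}\,\det(I+X_b^\top X_b)^{1/2}}.\tag{3}$$
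The polynomial $f_b$ is linear in each column of $F$ and affine in each row of $R$. For an integer $\nu\ge1$, its power $f_b^\nu$ therefore has degree at most $\nu$ in each of $2\rho$ groups of $k$ variables. Such polynomials form a space of dimension $T=\binom{\nu+k}k^{2\rho}$.

The denominator in (3) only rescales rows and columns. Hence the symmetric matrix $\Gamma=(\gamma_{ab}^\nu)$ has rank at most $T$. By (2),
$$N^2=(\operatorname{tr}\Gamma)^2\le T\|\Gamma\|_F^2\le T\big(N+N^2e^{-\nu\eta r}\big).$$
Choose $\nu=\theta k$ with $\theta=\lceil16/\eta^2\rceil$. Then $T\le(e(\theta+1))^{2rk}$ and $\theta\eta\ge4\sqrt\theta\ge3+2\log(\theta+1)$. It follows that $Te^{-\nu\eta r}\le e^{-rk}\le1/2$, and so $N\le2T$.

Take a maximal separated family in each type, and add the zero matrix. This shows that $g(\mathcal M(p,r,k))$ has a cover of radius $\sqrt{\eta r}$ whose size has logarithm at most $Crk\log(ep/(k\eta))$.

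**Step 3: removing $g$.** Set $t^2=\epsilon rk/p$ and $\eta=\epsilon^3k/p$, so that $\sqrt{\eta r}=\epsilon t$. The set $\mathcal M(p,r,k)$ is invariant under scaling. By Step 2, the matrices $g(tM)/t$ with $M\in\mathcal M(p,r,k)$ have an $\epsilon$-cover whose size has logarithm at most $Crk\log(ep/(k\epsilon))$.

Let $\|M\|_F\le1$, and let $\sigma_i$ be the singular values of $M$. The singular values of $M-g(tM)/t$ are
$$\sigma_i\frac{t^2\sigma_i^2}{1+t^2\sigma_i^2}.$$
The indices with $t^2\sigma_i^2\le\epsilon$ contribute a matrix of Frobenius norm at most $\epsilon$. There are at most $t^2/\epsilon=rk/p$ other indices, and they contribute a matrix of Frobenius norm at most one. By Lemma 9(c), matrices of the latter kind have an $\epsilon$-cover whose size has logarithm at most $Crk\log(e/\epsilon)$.

Adding the two covers gives a $3\epsilon$-cover. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

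**Lemma 12.** *For $\mathcal L=\mathcal L(r,s,k)$, we have $\mathcal H(\mathcal L-\mathcal L,\epsilon)\le C\Phi(r,s,k)\log(e/\epsilon)$.*

*Proof:* Since $\mathcal L-\mathcal L\subseteq\mathcal M(d,2r,\min\{2k,d\})$, Lemma 11 gives the bound with $rk\log(ed/k)$. It remains to prove the bound with $\Psi$.

We use two consequences of positive semi-definiteness. First, if $L\in\mathcal L$ has $p$ nonzero rows, rescale it on those indices to a correlation matrix $R$. Then
$$p^2=(\operatorname{tr}R)^2\le r\|R\|_F^2\le rs.\tag{4}$$
Second, writing $L=VV^\top$ shows that, for all index sets $G,G'$,
$$\operatorname{range}(L_{G,G'})\subseteq\operatorname{range}(V_G)=\operatorname{range}(L_{G,G}).\tag{5}$$

**Ordering the rows.** Let $\Delta=L-L'$ with $L,L'\in\mathcal L$ and $\|\Delta\|_F\le1$. The *degree* of $i$ is the number of $j$ for which $L_{ij}\ne0$ or $L'_{ij}\ne0$. By (4), at most $p_*=\min\{d,2\sqrt{rs}\}$ indices have positive degree. List them in order of decreasing degree. The $i$th has degree at most $2s/i$.

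Put $h=\max\{r,\lceil\sqrt s\rceil\}$. Let $T_\ell$ consist of the first $2^\ell h$ listed indices, or of all of them if there are fewer. Stop at the least $\ell_*\ge0$ with $2^{\ell_*}h\ge p_*$.

There are at most $(ed/p_*)^{p_*}$ choices of $T_{\ell_*}$. Given $T_\ell$, there are at most $2^{2^\ell h}$ choices of $T_{\ell-1}$, and $\sum_{\ell=1}^{\ell_*}2^\ell h\le4p_*$. Since $p_*\ge\sqrt s$, the logarithm of the number of chains $(T_\ell)$ is at most
$$C\sqrt{rs}\,\log(ed/\sqrt s).\tag{6}$$
Fix a chain and put $G_\ell=T_\ell\setminus T_{\ell-1}$. By symmetry, $\Delta$ is determined by the block $\Delta_{T_0,T_0}$ and the strips $\Delta_{G_\ell,T_\ell}$ for $1\le\ell\le\ell_*$.

**The strips.** Each index in $G_\ell$ has degree at most $k_\ell=\lfloor4s/(2^\ell h)\rfloor$, and $4s/(2^\ell h)\le2^\ell h$. If $k_\ell=0$, the strip is empty. Otherwise its rows are $k_\ell$-sparse.

By (5), its columns lie in the sum of the ranges of $L_{G_\ell,G_\ell}$ and $L'_{G_\ell,G_\ell}$. This sum is spanned by at most $2r$ columns of these two symmetric matrices, and each such column is $k_\ell$-sparse. After padding with zeros, the strip therefore belongs to $\mathcal M(2^\ell h,2r,k_\ell)$.

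Apply Lemma 11 with radius $\epsilon2^{-\ell}/4$. Its bound is increasing in $k\le p$, so the total entropy of the strips is at most
$$C\sum_{\ell\ge1}\frac{rs}{2^\ell h}\log\frac{e8^\ell h^2}{s\epsilon}\le C\,\frac{rs}h\,\log\frac{eh^2}s\,\log\frac e\epsilon.\tag{7}$$

**The first block.** We cover $\Delta_{T_0,T_0}$ with radius $\epsilon/2$. If $r\le\sqrt s$, then $\sqrt s\le h\le2\sqrt s$, and we use Lemma 9(c) with rank $2r$. If $r>\sqrt s$, then $h=r$, and we use Lemma 9(b) with $\min\{2s,h^2\}$ nonzero entries among $h^2$. In both cases the entropy is bounded by the right side of (7), and
$$\frac{rs}h\log\frac{eh^2}s\le Cs\log\Big(1+\frac r{\sqrt s}\Big).$$

The total error is at most $\epsilon/2+\sqrt2\sum_{\ell\ge1}\epsilon2^{-\ell}/4\le\epsilon$. Adding (6) gives the claim. ∎

**Lemma 13.** *There is an absolute constant $C_1$ such that, for $0<\delta\le\rho$, every $\delta$-separated subset of $\mathcal F_m$ with diameter at most $\rho$ has at most $(e\rho/\delta)^{C_1H_m}$ points.*

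*Proof:* For the models that lie in a linear space of dimension at most $H_m$, this follows from Lemma 9(a).

For $\mathcal F_q(r,s,k)$, subtract one of the points from all of them and divide by $\rho$. The resulting matrices have the form
$$\Delta=L-L'+V,\qquad\|\Delta\|_F\le1,$$
with $L,L'\in\mathcal L(r,s,k)$ and $V\in\mathcal D_q-\mathcal D_q$. Write $V=V_1+V_2$, where $V_1$ keeps the $\min\{2r,d\}$ diagonal entries of largest modulus, with ties broken by index. Since $L'-L$ has rank at most $2r$, the Eckart–Young theorem gives $\|V_2\|_F\le\|\Delta\|_F\le1$. Moreover, $V_2$ lies in a fixed linear space of dimension at most $q$.

Splitting $V_1$ into its positive and negative parts gives
$$\Delta-V_2=(L+V_1^+)-(L'+V_1^-),\qquad\|\Delta-V_2\|_F\le2.$$
Both matrices in parentheses lie in $\mathcal L(3r,3s,2k)$, with the parameters capped at $d,d^2,d$. This change multiplies $\Phi$ by at most nine.

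By Lemmas 9(a) and 12, the matrices $\Delta$ have an $\epsilon$-cover whose size has logarithm at most $CH_m\log(e/\epsilon)$. For $\epsilon=\delta/(3\rho)$, each ball contains at most one of the rescaled points. ∎

### C. Proof of Theorem 4

*Proof:* Condition on the first half of the sample, so that all models and nets are fixed. Let $m_0$ attain the minimum in the theorem, and let $\Sigma_0$ be a point of $\mathcal N_{m_0}$ closest to $\Sigma^*$. By maximality of $\mathcal N_{m_0}$,
$$\|\Sigma_0-\Sigma^*\|_F^2\le2\inf_{\Sigma\in\mathcal F_{m_0}}\|\Sigma-\Sigma^*\|_F^2+2\epsilon_{m_0}^2.\tag{8}$$

Put $W=S_2-\Sigma^*$ and $z=\kappa^2u/(c_1n)$. We claim that, with probability at least $1-e^{-u}$,
$$8\langle W,\Sigma-\Sigma_0\rangle\le\|\Sigma-\Sigma_0\|_F^2+C_0\epsilon_m^2+z\quad\text{for all }m\text{ and }\Sigma\in\mathcal N_m.\tag{9}$$
Both $\Sigma$ and $\Sigma_0$ lie in $\mathcal E$, so $\|\Sigma-\Sigma_0\|\le\kappa$. By Lemma 13, at most $(2ej)^{C_1H_m}$ points of $\mathcal N_m$ satisfy $(j-1)\epsilon_m\le\|\Sigma-\Sigma_0\|_F<j\epsilon_m$. By Lemma 8(b), the probability that (9) fails is at most
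$$2e^{-u}\sum_m\sum_{j\ge1}\exp\Big(H_m\big[C_1\log(2ej)-c_1(j-1)^2-c_1C_0\big]\Big).$$

For large $C_0$, the expression in square brackets is at most $-4-2j$ for every $j$. All weights are at least one. There are at most $2d^4$ models $\mathcal F_q(r,s,k)$, and each has weight at least $\log(ed)$, because $x\log(ed/x)$ increases on $[1,d]$. Hence $\sum_me^{-4H_m}\le5e^{-4}<1$. Since $2\sum_{j\ge1}e^{-2j}<1$, the claim follows.

On the event (9), the definition of $\widehat\Sigma$ gives
$$\begin{aligned}\|\widehat\Sigma-\Sigma^*\|_F^2+C_0\epsilon_{\widehat m}^2&\le\|\Sigma_0-\Sigma^*\|_F^2+C_0\epsilon_{m_0}^2+2\langle W,\widehat\Sigma-\Sigma_0\rangle\\&\le\tfrac32\|\Sigma_0-\Sigma^*\|_F^2+C_0\epsilon_{m_0}^2+\tfrac12\|\widehat\Sigma-\Sigma^*\|_F^2+\tfrac14(C_0\epsilon_{\widehat m}^2+z).\end{aligned}$$
Thus $\|\widehat\Sigma-\Sigma^*\|_F^2\le3\|\Sigma_0-\Sigma^*\|_F^2+2C_0\epsilon_{m_0}^2+z/2$. Substituting (8) completes the proof. ∎

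### D. Proof of Corollary 5

*Proof:* The diagonal belongs to $\mathcal S^*$, so the low-rank component is supported in $\mathcal S^*$ and $r^*\le d\le s^*$. Hence $\Sigma^*\in\mathcal F_d(r^*,s^*,d)$. Theorem 4 and (1) give the first bound.

Under Assumption 3, Lemma 8(a) gives $\widehat{\mathcal S}=\mathcal S^*$ with probability at least $1-1/d$. On that event, $\Sigma^*$ also belongs to a model of weight $s^*$. Theorem 4 and $\log(1+x)\le x$ give the second bound. ∎

### E. Proof of Theorem 6

*Proof:* **Upper bound.** For Gaussian observations, $K$ is an absolute constant. Write $\Sigma^*=L+D$ and integrate the tail bound of Theorem 4. The model $\mathcal F_q(r,s,d)$ gives risk at most $C\kappa^2(q+\Psi)/n$. The model $\mathcal D_q\cap\mathcal E$ contains $D$, and $\|L\|_F^2\le r\kappa^2$. It therefore gives risk at most $C\kappa^2(r+q/n)$.

**Reduction of the lower bound.** Call $L_1,\dots,L_N\in\mathcal L(r,s,d)$ a *packing* if $N\ge2$, $\|L_a\|\le2$, and $\|L_a-L_b\|_F^2\ge cr$ for $a\ne b$. Given a packing, set
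$$\Sigma_a=\frac\kappa3(I+\theta L_a),\qquad\theta^2=\min\Big\{1,\frac{\log N}{8nr}\Big\}.$$
These matrices belong to $\mathcal F_q(r,s,d)$ and satisfy $\Sigma_a\succeq(\kappa/3)I$. The sum of the two Kullback–Leibler divergences between the sample laws under $\Sigma_a$ and $\Sigma_b$ is
$$\frac n2\operatorname{tr}\big[\Sigma_a^{-1}(\Sigma_a-\Sigma_b)\Sigma_b^{-1}(\Sigma_a-\Sigma_b)\big]\le\frac{n\theta^2}2\|L_a-L_b\|_F^2\le4nr\theta^2\le\tfrac12\log N.$$
Apply Lemma 10(a) to the test that selects the $\Sigma_a$ nearest to a given estimator. The minimax risk is then at least
$$c\kappa^2\min\{r,\ \log N/n\}.\tag{10}$$

By (1), it suffices to construct one packing for each of the terms $s\log(1+r/\sqrt s)$ and $\sqrt{rs}\log_+(d/(2\sqrt{rs}))$, and then to treat $q/n$. Smaller matrices are padded with zeros.

**The first term when $r\le\sqrt s$ and $s\ge4$.** Apply Lemma 10(b) with $p=\lfloor\sqrt s\rfloor$ and $j=\min\{r,\lfloor p/2\rfloor\}\ge r/3$. The projections form a packing with $\log N\ge cr\sqrt s\ge cs\log(1+r/\sqrt s)$.

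**The first term when $r>\sqrt s$ and $r\ge16$.** Put
$$k=\lceil s/(16r)\rceil,\qquad w=\lfloor r/(4k)\rfloor,\qquad p=kw.$$
Then $k\le\min\{s/r,r/8\}$, $w\ge\max\{2,r^2/(8s)\}$, and $r/8\le p\le r/4$.

Use the permutations of Lemma 10(e) as the alphabet in Lemma 10(d), with length $k^2$. Arrange each word as a $k\times k$ array of $w\times w$ permutation matrices. This gives biadjacency matrices of $k$-regular bipartite graphs, any two of which differ in at least $k^2w/64$ entries.

Sign each of them by Lemma 10(c) and divide by $2\sqrt k$, obtaining $Z$ with $\|Z\|\le1$. The matrix
$$L=\begin{pmatrix}I&Z\\Z^\top&I\end{pmatrix}$$
is positive semi-definite with norm at most two. Its size is $2p\le r$, and it has $2p(k+1)\le rk\le s$ nonzero entries. The squared distances between these matrices are at least $p/256$. They form a packing with
$$\log N\ge\tfrac18k^2w\log w\ge cs\log(1+r/\sqrt s).$$

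**The first term in the remaining cases.** Here $r<16$ and $s<256$, so the term is bounded. The pair $\{0,I_r\}$ is a suitable packing.

**The second term.** We may assume $d\ge2\sqrt{rs}$. Put $t=\lfloor\sqrt{s/r}\rfloor$ and $w=\lfloor d/(rt)\rfloor$. Then $rt\ge\sqrt{rs}/2$ and $w\ge\max\{2,d/(2\sqrt{rs})\}$.

Take $r$ disjoint groups of coordinates, each made of $t$ cells of size $w$. Within a group, a word in $\{1,\dots,w\}^t$ selects one coordinate per cell. Let $v$ be the unit vector equal to $t^{-1/2}$ on those coordinates. Lemma 10(d) gives at least $w^{t/2}$ such vectors with pairwise inner products in $[0,15/16]$. The matrices $vv^\top$ are therefore separated by an absolute constant.

Use these vectors as the alphabet in a second application of Lemma 10(d), with length $r$. Each word defines a block diagonal matrix with one block $vv^\top$ per group. It has rank $r$, norm one, and $rt^2\le s$ nonzero entries. These matrices form a packing with
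$$\log N\ge\tfrac14rt\log w\ge\tfrac18\sqrt{rs}\,\log\frac d{2\sqrt{rs}}.$$

**The term $q/n$.** For $q=1$, it is at most $\min\{r,\Psi/n\}$. For $q=d$, take the diagonal zero-one matrices given by Lemma 10(d) with $Q=2$ and length $d$. Repeat the reduction with $d$ in place of $r$. The resulting $\Sigma_a$ are diagonal, so they belong to $\mathcal F_d(r,s,d)$, and (10) becomes $c\kappa^2d/n$.

The largest of these lower bounds is at least a constant multiple of the stated rate. ∎

### F. Proof of Theorem 7

*Proof:* Lemma 8(a) gives $\mathbb P(\mathcal A)\ge1-1/d$. Let $\mathcal U$ be the span of the matrices $u_iu_i^\top$. The orthogonal projection of $\Sigma^*$ onto $\mathcal U$ has coefficients $u_i^\top\Sigma^*u_i\in[0,\kappa]$. Therefore
$$\|\widetilde\Sigma-\Sigma^*\|_F^2\le\sum_i\big(u_i^\top(S_2-\Sigma^*)u_i\big)^2+\min_{U\in\mathcal U}\|U-\Sigma^*\|_F^2.$$
The basis is independent of $S_2$, so the first term has expectation at most $C\kappa^2d/n$.

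On $\mathcal A$, the minimum separates over the components, and the block of $Y$ on $G_b$ is $Y_b=\Sigma_b^*+E_b$. Any spectral function of $Y_b$ is an admissible block of $U$. Choosing $Y_b$ itself gives the error $\|E_b\|_F^2$, whose expectation is at most $C\kappa^2s_b/n$.

For a second choice, fix $\sigma\in\mathbb R$, and put $M=\Sigma_b^*-\sigma I$ and $\tau=\|E_b\|$. Let $M_0$ keep the eigenvalues of $M$ with modulus greater than $\tau$, and let $j_0$ be their number. Let $M_1$ keep the eigenvalues of $M+E_b$ with modulus greater than $2\tau$. Weyl's inequality gives $\operatorname{rank}M_1\le j_0$, and the triangle inequality gives $\|M_1-M_0\|\le4\tau$. The admissible block $\sigma I+M_1$ thus has error
$$\|M_1-M\|_F^2\le64j_0\tau^2+2\|M-M_0\|_F^2\le64\sum_j\min\{(\mu_{bj}-\sigma)^2,\tau^2\}.$$
The right side is concave in $\tau^2$. By Jensen's inequality, its expectation is at most the same expression with $w_b$ in place of $\tau^2$. Taking the best of these bounds in each component proves the first claim.

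Finally, suppose that $\Sigma_b^*$ has no zero entry. Each of its rows has Euclidean norm at most $\kappa$, so Assumption 3 gives $4\lambda^2d_b\le\kappa^2$. Hence $d_b\le n$, and Lemma 8(a) gives $w_b\le C\kappa^2d_b/n$. ∎
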